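# A Maximum Principle for Value Bounds in Approximate MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Taylor, Precup & Panangaden (2008) that, in a Markov decision process (MDP), the lax bisimulation metric bounds differences in optimal value and never exceeds the ordinary bisimulation metric. We show that the largest violation $\eta$ of the value bound satisfies $\eta\le\gamma\eta$, where $\gamma<1$ is the discount factor. The proof needs no induction, approximating sequence or convergence theorem, and it applies to arbitrary action sets. The same reasoning gives their bound on the optimal values of an aggregated MDP, with the original constants. We show that their companion bound for lifted policies is false, and we prove a replacement for optimal policies which is tight up to a constant factor as $\gamma\to1$.

## 1 Introduction

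A large MDP can often be made smaller by merging states that behave alike. MDP homomorphisms (Ravindran & Barto, 2003, 2004) allow two states to be merged even when their matching actions have different names. Bisimulation metrics (Ferns et al., 2004) replace exact agreement by a distance. Taylor et al. (2008) combined these ideas in the *lax bisimulation metric* $d_{fix}$. Their main result, Theorem 8 of their paper, places it between the difference in optimal values and the bisimulation metric $e_{fix}$:

$$c_r|V^*(s)-V^*(u)|\le d_{fix}(s,u)\le e_{fix}(s,u).$$

Their guarantees for state aggregation rest on this result.

The proofs we know of this theorem and its close relatives go through approximations. Taylor et al. follow three sequences, converging to $V^*$, $d_{fix}$ and $e_{fix}$. They compare the sequences by induction, checking at each step that a rescaled value function is feasible for a linear program, and then take limits. Ferns et al. (2004, 2005) use induction and limits for $e_{fix}$, and so do Tao et al. (2025) for a lax metric between two MDPs. The closest argument to ours is that of Castro et al. (2021), who treat a fixed policy using a coupling and metric coinduction (see Kozen & Ruozzi, 2009). They avoid value iteration, but must still prove that the metric operator is a contraction, supply a starting point, and pass to the limit of its iterates.

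In this paper, we compare the fixed points directly. We keep the familiar one-step estimate, but apply it to the largest violation of the bound, so that a single step finishes the proof. This device is borrowed from analysis, where it is called doubling of variables (Ishii & Lions, 1990). Luiro & Parviainen (2018) use it with couplings to prove regularity for dynamic programming equations. The view of bisimulation metrics through couplings is developed by Ferns & Precup (2014). Our contribution is the resulting proof for the lax metric, together with a short and corrected treatment of aggregation. No result of Taylor et al. is assumed.

## 2 Background

Let $M=\langle S,A,P,R\rangle$ be an MDP with a finite state set $S$, rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The action set $A$ is any nonempty set. We write $P_{s,a}$ for the distribution of the next state, and $pv=\sum_x p(x)v(x)$ for the mean of a function $v$ under a distribution $p$. The optimal values satisfy the Bellman equations (Puterman, 1994):

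$$V^*(s)=\sup_a Q^*(s,a),\qquad Q^*(s,a)=R(s,a)+\gamma P_{s,a}V^*.$$

The value of a policy $\pi:S\to A$ satisfies $V^\pi(s)=R(s,\pi(s))+\gamma P_{s,\pi(s)}V^\pi$.

Let $\mathcal D$ be the set of pseudometrics $d:S\times S\to[0,1]$, ordered pointwise. A *coupling* of distributions $p$ and $q$ is a distribution $\lambda$ on $S\times S$ with marginals $p$ and $q$. The Kantorovich distance has two standard equivalent definitions:

$$K(d)(p,q)=\min_\lambda\sum_{x,y}\lambda(x,y)\,d(x,y)=\max_v\,(pv-qv).$$

Here $\lambda$ ranges over couplings, and $v$ over functions $S\to[0,1]$ with $v(x)-v(y)\le d(x,y)$ for all $x,y$. We will see that either definition is enough for our argument.

## 3 The lax bisimulation metric

Fix $c_r,c_p\ge0$ with $c_r+c_p\le1$ and $\gamma\le c_p$. Taylor et al. invoke the last condition in their proof, and Section 5 shows that it is necessary.

**Definition 1.** (Ferns et al., 2004; Taylor et al., 2008) For $d\in\mathcal D$, let

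$$
\begin{aligned}
\delta(d)((s,a),(u,b))&=c_r|R(s,a)-R(u,b)|+c_pK(d)(P_{s,a},P_{u,b}),\\
F(d)(s,u)&=\max\Big\{\sup_a\inf_b\delta(d)((s,a),(u,b)),\ \sup_b\inf_a\delta(d)((s,a),(u,b))\Big\},\\
G(d)(s,u)&=\sup_a\delta(d)((s,a),(u,a)).
\end{aligned}
$$

The *lax bisimulation metric* $d_{fix}$ and the *bisimulation metric* $e_{fix}$ are the least fixed points in $\mathcal D$ of $F$ and $G$, respectively.

These fixed points exist for the usual reason. The set $\mathcal D$ is closed under suprema, so it is a complete lattice. Both operators are monotone. They map $\mathcal D$ to itself, because $\delta(d)$ is a 1-bounded pseudometric, $F(d)$ is a Hausdorff distance for it, and $G(d)$ is a supremum of pseudometrics. On a complete lattice, a monotone map $F$ has a least fixed point, namely the meet of all $d$ with $F(d)\le d$ (Tarski, 1955). Thus, by construction,

$$F(d)\le d\quad\Longrightarrow\quad d_{fix}\le d.\tag{1}$$

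We can now prove the main theorem.

**Theorem 2.** *For all states $s$ and $u$,*

$$c_r|V^*(s)-V^*(u)|\le d_{fix}(s,u)\le e_{fix}(s,u).$$

**Proof:** Write $d=d_{fix}$ and let

$$\eta=\max_{x,y}\big(c_rV^*(x)-c_rV^*(y)-d(x,y)\big).$$

Average the inequality $c_rV^*(x)-c_rV^*(y)\le d(x,y)+\eta$ over an optimal coupling of $P_{s,a}$ and $P_{u,b}$:

$$c_r(P_{s,a}V^*-P_{u,b}V^*)\le K(d)(P_{s,a},P_{u,b})+\eta.\tag{2}$$

Multiply by $\gamma$, add $c_r(R(s,a)-R(u,b))$, and use $\gamma\le c_p$:

$$c_r\big(Q^*(s,a)-Q^*(u,b)\big)\le\delta(d)((s,a),(u,b))+\gamma\eta.\tag{3}$$

Now apply $\sup_a\inf_b$. The left side becomes $c_r(V^*(s)-V^*(u))$, and the right side is at most $F(d)(s,u)+\gamma\eta=d(s,u)+\gamma\eta$. This holds for all $s,u$, so $\eta\le\gamma\eta$. Hence $\eta\le0$, which is the first inequality because $d$ is symmetric.

Taking $b=a$ in each infimum shows that $F\le G$. So $F(e_{fix})\le e_{fix}$, and (1) gives the second inequality. ⋄

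Since $\eta\le0$ and $\delta$ is symmetric, (3) also bounds action values:

$$c_r|Q^*(s,a)-Q^*(u,b)|\le\delta(d_{fix})((s,a),(u,b)).\tag{4}$$

Note that (2) does not depend on linear programming duality. If $K$ is defined by the maximum, put $v=c_rV^*$ and $w(x)=\min_y(v(y)+d(x,y))$. Then $v-\eta\le w\le v$, and $w-\min w$ is feasible. Therefore $pv-qv\le pw-qw+\eta\le K(d)(p,q)+\eta$.

## 4 State aggregation

We now turn to the aggregation bounds, Theorems 12 and 13 of Taylor et al. By (4), matched actions have nearly equal values, so no further reasoning about transport is needed. What remains is the maximum-norm argument for aggregation (Tsitsiklis & Van Roy, 1996), applied to action values as in the work of Hutter (2014), Abel et al. (2016) and Majeed & Hutter (2019).

**Definition 3.** An *aggregation* $M'$ of $M$ consists of a partition $S'$ of $S$, a representative $z_C$ of each class $C$, and action relabelings $g_s:A\to A$, with each $g_{z_C}$ onto. Its rewards and transitions are

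$$R'(C,a)=\frac1{|C|}\sum_{u\in C}R(u,g_u(a)),\qquad P'_{C,a}(D)=\frac1{|C|}\sum_{u\in C}P_{u,g_u(a)}(D).$$

It is *$d$-consistent* if, for every class $C$, every $u\in C$ and every $a\in A$,

$$\delta(d)\big((z_C,g_{z_C}(a)),(u,g_u(a))\big)\le F(d)(z_C,u).$$

In a homomorphism all the relabelings are onto, but we need this only at the representatives. We write $\rho(s)$ for the class of $s$, and $V',Q'$ for the optimal values of $M'$.

**Theorem 4.** *Let $M'$ be $d_{fix}$-consistent. Put $m(C)=2\max_{u\in C}d_{fix}(z_C,u)$ and $\bar m=\max_Cm(C)$. Then, for all $s$,*

$$c_r|V'(\rho(s))-V^*(s)|\le m(\rho(s))+\frac{\gamma}{1-\gamma}\bar m.$$

**Proof:** Let $E=c_r\max_x|V'(\rho(x))-V^*(x)|$, and write $C=\rho(s)$ and $z=z_C$. By the definition of $M'$,

$$Q'(C,a)=\frac1{|C|}\sum_{u\in C}\Big(Q^*(u,g_u(a))+\gamma P_{u,g_u(a)}(V'\circ\rho-V^*)\Big).$$

By (4) and consistency, each $c_rQ^*(u,g_u(a))$ is within $m(C)/2$ of $c_rQ^*(z,g_z(a))$. Hence

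$$c_r|Q'(C,a)-Q^*(z,g_z(a))|\le m(C)/2+\gamma E.\tag{5}$$

As $g_z$ is onto, taking suprema over $a$ gives the same bound for $c_r|V'(C)-V^*(z)|$. By Theorem 2, $c_r|V^*(z)-V^*(s)|\le m(C)/2$, so

$$c_r|V'(C)-V^*(s)|\le m(C)+\gamma E.\tag{6}$$

Maximizing over $s$ gives $E\le\bar m/(1-\gamma)$. Substituting this in (6) proves the claim. ⋄

The same two computations cover finite horizons. Let $d_n=F^n(0)$, an increasing sequence since $F$ is monotone. Let $V_0=0$, $Q_n(s,a)=R(s,a)+\gamma P_{s,a}V_{n-1}$ and $V_n(s)=\sup_aQ_n(s,a)$, and define $V'_n,Q'_n$ likewise in $M'$.

**Theorem 5.** *Let $M'$ be $d_{\zeta-1}$-consistent, and define $m$ and $\bar m$ using $d_\zeta$ in place of $d_{fix}$. Then, for $1\le n\le\zeta$ and all $s$,*

$$c_r|V'_n(\rho(s))-V_n(s)|\le m(\rho(s))+\bar m\sum_{k=1}^{n-1}\gamma^k.$$

**Proof:** Define $\eta_n$ from $V_n,d_n$ and $E_n$ from $V'_n,V_n$ as above, so that $\eta_0=E_0=0$. Inequality (3) becomes

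$$c_r\big(Q_n(s,a)-Q_n(u,b)\big)\le\delta(d_{n-1})((s,a),(u,b))+\gamma\eta_{n-1}.$$

Applying $\sup_a\inf_b$ gives $\eta_n\le\gamma\eta_{n-1}$, so every $\eta_n\le0$. For $n\le\zeta$, $u\in C$ and $z=z_C$, it follows that both $c_r|Q_n(z,g_z(a))-Q_n(u,g_u(a))|$ and $c_r|V_n(z)-V_n(u)|$ are at most $d_\zeta(z,u)\le m(C)/2$. These are the two estimates used to derive (6), which now reads

$$c_r|V'_n(\rho(s))-V_n(s)|\le m(\rho(s))+\gamma E_{n-1}.$$

Thus $E_n\le\bar m+\gamma E_{n-1}$, and so $\gamma E_{n-1}\le\bar m\sum_{k=1}^{n-1}\gamma^k$. ⋄

Taylor et al. state this result under $d_\zeta$-consistency, which is off by one index (see Section 5). Their proof uses the condition $\delta(d_\zeta)\le d_\zeta(z_C,u)$ for matched actions, and this implies our hypothesis.

A policy $\pi'$ in $M'$ *lifts* to the policy $\pi(s)=g_s(\pi'(\rho(s)))$ in $M$. Taylor et al. also assert that the bounds of Theorems 4 and 5 hold for the values of any $\pi'$ and its lift. This fails even for optimal $\pi'$, as we show in the next section. The following guarantee does hold. It has the same form as Lemma 1 of Abel et al. (2016).

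**Theorem 6.** *In the setting of Theorem 4, let $\pi$ be the lift of an optimal policy $\pi'$ of $M'$. Then, for all $s$,*

$$c_r\big(V^*(s)-V^\pi(s)\big)\le\frac{2\bar m}{(1-\gamma)^2}.$$

**Proof:** Let $C=\rho(s)$, $z=z_C$ and $a=\pi'(C)$, and consider the four numbers

$$V^*(s),\qquad V'(C)=Q'(C,a),\qquad Q^*(z,g_z(a)),\qquad Q^*(s,\pi(s)).$$

The consecutive gaps are bounded by (6), by (5), and by (4) with consistency. Adding the three bounds gives

$$c_r\big(V^*(s)-Q^*(s,\pi(s))\big)\le2m(C)+2\gamma E\le\frac{2\bar m}{1-\gamma}.$$

Also, $Q^*(s,\pi(s))-V^\pi(s)=\gamma P_{s,\pi(s)}(V^*-V^\pi)$. So the largest loss $L=c_r\max_s(V^*(s)-V^\pi(s))$ satisfies $L\le2\bar m/(1-\gamma)+\gamma L$, which is the claim. ⋄

## 5 Illustration

We give three deterministic examples. Throughout, $c_r>0$ and all relabelings are the identity.

**The condition on $c_p$.** Take two absorbing states with rewards 0 and 1. Their distance solves $d=c_r+c_pd$, so it equals $c_r/(1-c_p)$. Their values differ by $1/(1-\gamma)$. Hence the value bound of Theorem 2 is attained when $c_p=\gamma$, and fails when $c_p<\gamma$.

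**Lifted policies.** Let $\gamma\ge10/11$ and $\theta=5(1-\gamma)^2/\gamma^2$. Each entry below gives the reward and the next state.

| | $s$ | $u$ | $t$ | $x$ | $y$ | $w$ |
|---|---|---|---|---|---|---|
| wait | $0,\ s$ | $0,\ t$ | $0,\ t$ | $0,\ x$ | $0,\ y$ | $\theta,\ y$ |
| exit | $1,\ x$ | $1,\ x$ | $1,\ y$ | $0,\ x$ | $0,\ y$ | $\theta,\ y$ |

Let $d$ be 0 within the blocks $\{s,u,t\}$, $\{x,y\}$, $\{w\}$ and 1 between blocks. Then $F(d)\le d$, so $d_{fix}$ vanishes within blocks by (1). Also, $d_{fix}(y,w)=c_r\theta$. The aggregation with classes $C=\{s,u\}$, $\{t\}$, $\{x\}$ and $Y=\{y,w\}$ is therefore $d_{fix}$-consistent, with $m(C)=0$ and $\bar m=2c_r\theta$.

In $M'$ we have $V'(Y)=\theta/(2(1-\gamma))$, so exiting from $\{t\}$ gives $V'(\{t\})\ge1+5(1-\gamma)/(2\gamma)$. Since $V'(C)\ge Q'(C,\text{exit})=1$,

$$Q'(C,\text{wait})=\tfrac\gamma2\big(V'(C)+V'(\{t\})\big)\ge\gamma+\tfrac54(1-\gamma)>1.$$

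Every optimal $\pi'$ thus waits in $C$. Its lift stays at $s$ forever, so $V^\pi(s)=0$, while $V^{\pi'}(C)>1$. The policy bound in Theorem 13 of Taylor et al. would give

$$|V^{\pi'}(C)-V^\pi(s)|\le\frac{2\gamma\theta}{1-\gamma}=\frac{10(1-\gamma)}{\gamma}\le1,$$

so that bound is false. The aggregation is also consistent for every $d_\zeta$, with the same $m$ when $\zeta\ge1$, so the finite-horizon policy bound fails for large $n$.

Finally, $V^*(s)=1$, and hence

$$c_r\big(V^*(s)-V^\pi(s)\big)=\frac{\gamma^2}{10}\cdot\frac{\bar m}{(1-\gamma)^2}.$$

Theorem 6 is therefore tight within a factor of $20/\gamma^2$ for these $\gamma$.

**The index in Theorem 5.** Let $x$ and $y$ be absorbing, with rewards 1 and 0. From each of two further states $z$ and $u$, the first action leads to $x$ and the second to $y$. The rewards are $(c_p,0)$ at $z$ and $(0,c_p)$ at $u$. Then $d_1(z,u)=0$, and $\delta(d_1)((z,a),(u,b))=c_rc_p$ for all four pairs $a,b$. Merging only $z$ and $u$ is thus $d_1$-consistent, and $\bar m=0$ when computed from $d_1$. Yet $V_1(z)=c_p$ and $V'_1(\{z,u\})=c_p/2$. So $d_\zeta$-consistency does not suffice when $n=\zeta=1$.

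## 6 Discussion and future work

We derived the value bound for the lax bisimulation metric by subtracting two Bellman equations and examining the largest violation. The argument also shows why the Hausdorff distance suits this problem: a difference of two suprema is exactly a $\sup\inf$ of differences. Because no maximizing action is selected, finite and continuous action sets are handled together.

The value bound used the fixed point equation only through $F(d)\le d$. If a candidate $d\in\mathcal D$ satisfies $F(d)\le d+\varepsilon$, the same lines give $\eta\le\varepsilon+\gamma\eta$, and so

$$c_r|V^*(s)-V^*(u)|\le d(s,u)+\frac{\varepsilon}{1-\gamma}.$$

A metric that was learned or computed inexactly can thus be certified by one application of $F$.

Our example for lifted policies puts states at distance zero into different classes. It would be useful to know which rules for building the partition, if any, guarantee a loss of order $\bar m/(1-\gamma)$.
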